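# Convergence of a nonstationary preconditioned iteration for image deblurring without spectral equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration of Donatelli and Hanke solves an ill-posed equation $Tx=y$ by Tikhonov steps with an approximation $C$ of $T$. Its theory requires $\|(C-T)z\|\le\rho\|Tz\|$ with $\rho<1/2$. We ask whether its adaptive parameter choice can enforce convergence when this inequality fails. For deblurring with zero boundary conditions in $T$ and periodic ones in $C$ the answer is yes, provided that the symbol of the blur has a doubling modulus and a phase bounded by some $\vartheta<\pi/4$, and that the safeguard parameter $q$ is close enough to one. The method then regularizes, with error $O(\delta^{\mu/(1+\mu)})$ for source exponents up to any prescribed $\mu_0<1$ and with constants independent of the number of pixels. The class includes Matérn blurs of every order, but not Gaussian or motion blur. For the continuous problem with an even blur of this class whose symbol is $O(1/|\xi|)$, the closeness inequality is false, and every nonincreasing null sequence of regularization parameters that avoids a fixed countable set leads to divergence for generic solutions.

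## 1 Introduction

Let

$$Tx=y \tag{1.1}$$

be a linear ill-posed equation in Hilbert spaces. Donatelli and Hanke [6] modified nonstationary iterated Tikhonov regularization [10] by using a simpler operator $C$ in the Tikhonov steps, while still computing residuals with $T$. They chose the regularization parameters adaptively, following [8], and proved convergence and regularization under the assumption

$$\|(C-T)z\|\le\rho\|Tz\|\quad\text{for all } z, \tag{1.2}$$

with $\rho<1/2$. Their application is deblurring, where $C$ is the blur with periodic boundary conditions. They left open whether (1.2) holds there. The later convergence theories known to us, e.g. [2, 3, 4], keep this assumption or an analogue of it.

Our starting point is an observation in [6, Sect. 5.2]. When the model defined by $C$ becomes inaccurate, the adaptive parameters oscillate, and yet the iteration often recovers. Is the adaptive rule able to stabilize an iteration that is unstable for monotone parameters, with no inequality like (1.2) available?

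We show that it is, for zero boundary conditions and the blurs specified by (4.2) below. These have a doubling modulus and a phase bounded by some $\vartheta<\pi/4$. For each of them the unmodified algorithm converges and regularizes once its safeguard parameter $q$, which plays no role in the theory of [6], is close enough to one (Theorem 10). If the blur is also even and its symbol is $O(1/|\xi|)$, then (1.2) fails on fine grids and in the continuous problem (Proposition 11). In the continuous problem the geometric variant of [6] then diverges for every ratio, for all but countably many initial parameters, and for generic solutions (Theorem 12).

The reason for convergence is that the error decreases in an equivalent norm, which the algorithm never has to compute. Square function norms of this kind go back to McIntosh [13] and Le Merdy [12], and their connection with interpolation is developed in [1]. To verify the estimates we use one-sided filters, as in Rychkov [14]. Convergence rates for the underlying Levenberg–Marquardt rule, under other hypotheses, are due to Hanke [9]. Our rate argument instead tracks the error together with a source element, an idea familiar from greedy approximation [5]. For Landweber's method with an unmatched adjoint there is a convergence criterion in terms of eigenvalues, see [7], but it concerns a fixed matrix and a constant step.

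Section 2 recalls the algorithm and introduces the conditions that replace (1.2). Section 3 contains the convergence analysis, and Section 4 verifies the conditions for deblurring. The divergence results follow in Section 5.

## 2 The iteration and a weaker closeness condition

Let $\mathcal X,\mathcal Y$ be real Hilbert spaces, and let $T,C:\mathcal X\to\mathcal Y$ be bounded and injective with dense ranges. We assume that $y=Tx^\dagger$ and that the available data are

$$y^\delta=y+\eta,\qquad \|\eta\|\le\delta. \tag{2.1}$$

The iteration is

$$x_{n+1}=x_n+h_n,\qquad h_n=C^*(CC^*+\alpha_nI)^{-1}r_n,\qquad r_n=y^\delta-Tx_n. \tag{2.2}$$

**Algorithm I** ([6]) *Choose $x_0$, $\rho\in(0,1/2)$ and $q\in(2\rho,1)$, and put $\tau=(1+2\rho)/(1-2\rho)$. As long as $\|r_n\|>\tau\delta$, perform (2.2) with $\alpha_n$ determined by*

$$\|r_n-Ch_n\|=q_n\|r_n\|,\qquad q_n=\max\{q,\;2\rho+(1+\rho)\delta/\|r_n\|\}. \tag{2.3}$$

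Here $\rho$ is merely an input that fixes $\tau>1$; we do not assume (1.2). The stopping index is denoted by $n_\delta$, and $e_n=x^\dagger-x_n$.

Put $v_n=r_n-Ch_n=\alpha_n(CC^*+\alpha_nI)^{-1}r_n$. Since $q_n\le\bar q:=\max\{q,1-\rho/\tau\}<1$ and $C$ has dense range, (2.3) determines a unique $\alpha_n>0$, and

$$\alpha_n\le\bar\alpha:=\|C\|^2\bar q/(1-\bar q). \tag{2.4}$$

Let $\varepsilon\in(0,1)$ be such that $q\ge\sqrt{1-\varepsilon^2}$. Expanding $\|r_n\|^2=\|v_n+Ch_n\|^2$ gives

$$\alpha_nh_n=C^*v_n,\qquad \|Ch_n\|^2+2\alpha_n\|h_n\|^2\le\varepsilon^2\|r_n\|^2. \tag{2.5}$$

Thus each step is a Landweber step with $C^*$ in place of $T^*$, applied to a residual with relative perturbation at most $\varepsilon$. We use the following conditions, with constants $\kappa\ge1$ and $0<\nu\le1$.

**(A)** There is a self-adjoint $W$ with $\kappa^{-1}I\le W\le\kappa I$ such that, for all $z\in\mathcal X$,
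$$\|CWz\|\le\kappa\|Tz\|,\qquad \langle CWz,Tz\rangle\ge\kappa^{-1}\|Tz\|^2 .$$

**(A\*)** There is a self-adjoint $W_*$ with $\kappa^{-1}I\le W_*\le\kappa I$ such that, for all $u\in\mathcal Y$,
$$\|T^*W_*u\|\le\kappa\|C^*u\|,\qquad \langle T^*W_*u,C^*u\rangle\ge\kappa^{-1}\|C^*u\|^2 .$$

**(B)** For all $z\in\mathcal X$ and $u\in\mathcal Y$,
$$|\langle u,Tz\rangle|\le\kappa\,(\|C^*u\|\|z\|)^{\nu}(\|u\|\|Tz\|)^{1-\nu}.$$

Inequality (1.2) with any constant below one implies (A) with $W=I$. Condition (A) is responsible for convergence. The other two serve to obtain rates and to admit values of $\tau$ near one. We write $\|z\|_W^2=\langle Wz,z\rangle$, and likewise for $W_*$.

## 3 Convergence analysis

Throughout this section we assume (A) and

$$q\ge\sqrt{1-\varepsilon^2},\qquad 0<\varepsilon\le 1/(32\kappa^3). \tag{3.1}$$

Let $a_n=\|e_n\|_W$. Let $n_*\le n_\delta$ be the first index with $\|r_n\|\le\max\{\tau,1/\varepsilon\}\delta$, or $n_*=\infty$ if there is none. For $n<n_*$ we have $\|\eta\|\le\varepsilon\|r_n\|$. Hence, with $p_n=\eta-Ch_n$,

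$$v_n=Te_n+p_n,\qquad \|p_n\|\le2\varepsilon\|r_n\|,\qquad \bigl|\,\|Te_n\|-\|r_n\|\,\bigr|\le\varepsilon\|r_n\|. \tag{3.2}$$

**Proposition 1** *For $n<n_*$,*

$$a_n^2-a_{n+1}^2\ge\frac{\|r_n\|^2}{\kappa\alpha_n},\qquad \frac{\|r_n\|^2}{\alpha_n}\le\kappa^3\varepsilon^2a_n^2. \tag{3.3}$$

**Proof:** By (2.5), (A) and (3.2),

$$\alpha_n\langle We_n,h_n\rangle=\langle CWe_n,Te_n+p_n\rangle\ge\Bigl(\frac{(1-\varepsilon)^2}{\kappa}-2\kappa\varepsilon(1+\varepsilon)\Bigr)\|r_n\|^2\ge\frac{3}{4\kappa}\|r_n\|^2,$$

while $\alpha_n\|h_n\|_W^2\le\kappa\varepsilon^2\|r_n\|^2/2$. The first assertion follows from $a_n^2-a_{n+1}^2=2\langle We_n,h_n\rangle-\|h_n\|_W^2$. The second follows from $\langle We_n,h_n\rangle\le a_n\|h_n\|_W$. □

By (2.4) and (3.3), $\sum_{n<n_*}\|r_n\|^2\le\kappa\bar\alpha a_0^2$. So $n_*$ is finite when $\delta>0$, and $r_n\to0$ when $n_*=\infty$.

To pass from residuals to errors, take any $w_0\in\mathcal Y$ and set

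$$g=e_0-C^*w_0,\qquad w_{j+1}=w_j-v_j/\alpha_j,\qquad\text{so that}\quad e_j=C^*w_j+g. \tag{3.4}$$

**Proposition 2** *If $j\le n_*$ and $\|g\|_W\le a_j/2$, then*

$$a_j^2\le2\kappa\|Te_j\|\|w_j\|. \tag{3.5}$$

*If in addition $j<n_*$, then*

$$\|r_j\|/\alpha_j\le8\kappa^2\|w_j\|\,(a_j-a_{j+1})/a_j. \tag{3.6}$$

**Proof:** We have $a_j^2=\langle CWe_j,w_j\rangle+\langle We_j,g\rangle\le\kappa\|Te_j\|\|w_j\|+a_j^2/2$, which gives (3.5). For $j<n_*$ this and (3.2) imply $a_j^2\le4\kappa\|r_j\|\|w_j\|$. Insert this into $\|r_j\|/\alpha_j\le2\kappa a_j(a_j-a_{j+1})/\|r_j\|$, which follows from (3.3). □

**Theorem 3** *For $\delta=0$ the iterates reach $x^\dagger$ or converge to it. For $\delta>0$ we have $x_{n_*}\to x^\dagger$ as $\delta\to0$, uniformly for all data satisfying (2.1).*

**Proof:** Fix $b>0$. As $C^*$ has dense range, there is $w_0$, independent of the data, with $\|g\|_W\le b/2$. Suppose that $n\le n_*$ and $a_n\ge b$. For $j<n$, (3.6) and $\|v_j\|\le\|r_j\|$ yield

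$$\|w_{j+1}\|\le\|w_j\|\bigl(1+8\kappa^2(1-a_{j+1}/a_j)\bigr)\le\|w_j\|(a_j/a_{j+1})^{8\kappa^2}.$$

Therefore, by (3.5),

$$b^2\le2\kappa(a_0/b)^{8\kappa^2}\|w_0\|\,\|Te_n\|.$$

Consequently $a_n<b$ as soon as $\|Te_n\|$ is small enough. For exact data, $Te_n=r_n$ vanishes at $n_*$ or tends to zero. For noisy data, $\|Te_{n_*}\|\le(1+\max\{\tau,1/\varepsilon\})\delta$. □

If $\tau\ge1/\varepsilon$ then $n_*=n_\delta$, so for $\rho$ near $1/2$ condition (A) alone makes Algorithm I a regularization method. Next we consider the source condition

$$x^\dagger-x_0=(C^*C)^{\mu/2}f,\qquad\|f\|\le E,\qquad 0<\mu<1. \tag{3.7}$$

**Proposition 4** *Assume also (A\*), (3.7), and $32\kappa^3\varepsilon\le\gamma:=1/\mu-1$. Then, for all integers $n\le n_*$,*

$$a_n\le4\kappa^3E^{1/(1+\mu)}\|Te_n\|^{\mu/(1+\mu)}.$$

**Proof:** We may assume $a_n>0$. Cutting the spectrum of $(C^*C)^{1/2}$ at $s>0$ gives a decomposition (3.4) with $\|g\|\le s^\mu E$ and $\|w_0\|\le s^{\mu-1}E$. Choose $s$ such that $s^\mu E=a_n/(4\kappa^3)$. Then

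$$\kappa\|w_0\|\le Fa_n^{-\gamma},\qquad F:=\kappa(4\kappa^3)^\gamma E^{1/\mu}.$$

For $j\le n$ we have $\|g\|_W\le a_j/2$ and $\|g\|\le\|e_j\|/(4\kappa^2)$. Thus $\|C^*w_j\|\ge\frac34\|e_j\|$, and (A\*) gives

$$\langle W_*w_j,Te_j\rangle\ge\|C^*w_j\|\bigl(\kappa^{-1}\|C^*w_j\|-\kappa\|g\|\bigr)\ge\frac{3}{8\kappa^2}a_j^2 .$$

For $j<n$, (3.3) shows that $\|v_j\|_{W_*}^2/\alpha_j\le\kappa^4\varepsilon^2a_j^2\le2\langle W_*w_j,Te_j\rangle$. Expanding the square and using (3.2), we obtain

$$\|w_{j+1}\|_{W_*}^2\le\|w_j\|_{W_*}^2-\frac{2}{\alpha_j}\langle W_*w_j,p_j\rangle\le\Bigl(\|w_j\|_{W_*}+\frac{\|p_j\|_{W_*}}{\alpha_j}\Bigr)^2 .$$

With $S_n=\sum_{j<n}\|r_j\|/\alpha_j$ it follows that

$$\|w_n\|\le B_n:=Fa_n^{-\gamma}+2\kappa\varepsilon S_n .$$

Although $w_0$ was chosen in dependence on $n$, the numbers $S_n$ and $B_n$ do not involve this choice. Proposition 2 now yields, for every $n$ under consideration,

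$$a_n^2\le2\kappa\|Te_n\|B_n,\qquad S_{n+1}-S_n\le8\kappa^2B_n\frac{a_n-a_{n+1}}{a_n}\quad(\text{if } n<n_*).$$

We claim that $B_n\le2Fa_n^{-\gamma}$. If this holds for all $j<n$, then

$$S_n\le16\kappa^2F\sum_{j<n}\frac{a_j-a_{j+1}}{a_j^{1+\gamma}}\le\frac{16\kappa^2F}{\gamma}\,a_n^{-\gamma},$$

and $32\kappa^3\varepsilon\le\gamma$ closes the induction. Hence $a_n^{2+\gamma}\le4\kappa F\|Te_n\|$, which implies the assertion. □

Between $n_*$ and $n_\delta$ the noise is comparable to the residual. There we measure the distance to a different point, which fits the smooth part of the noise.

**Proposition 5** *Assume also (A\*), (B), $\delta>0$, and $\varepsilon\le\sigma^2/(9\kappa^2)$, where $\sigma=1-\tau^{-1/2}$. Then $n_\delta<\infty$ and $\|e_{n_\delta}\|\le c_1\|e_{n_*}\|$, where $c_1$ depends only on $\kappa,\nu,\tau$.*

**Proof:** Assume $n_*<n_\delta$, so that $e_{n_*}\ne0$. Fix $\theta\in(0,\sigma^2/(9\kappa^2)]$ with $4\kappa^3\theta^\nu\le\tau-1$.

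Let $u(t)=e^{-tTC^*}\eta$. By (A\*), $\frac{d}{dt}\|u\|_{W_*}^2\le-2\kappa^{-1}\|C^*u\|^2$. Therefore $\|u(t)\|\le\kappa\delta$ and $\int_0^\infty\|C^*u\|^2dt\le\kappa^2\delta^2/2$. For $\beta>0$ put

$$u_\beta=\int_0^\infty e^{-\beta t}u(t)\,dt,\qquad z_\beta=C^*u_\beta .$$

Then $\beta u_\beta+Tz_\beta=\eta$. The Laplace transform has norm $\sqrt\pi$ on $L^2(0,\infty)$, by Hilbert's inequality [11, Ch. IX]. Hence $\int_0^\infty\|z_\beta\|^2d\beta\le2\kappa^2\delta^2$.

With $\beta_0=\theta\delta^2/\|e_{n_*}\|^2$, there must therefore be some $\beta\in[e^{-2\kappa^2/\theta}\beta_0,\beta_0]$ for which $z=z_\beta$ satisfies $\beta\|z\|^2\le\theta\delta^2$. For this $\beta$,

$$\beta\|z\|^2\le\theta\delta^2,\qquad\beta\|e_{n_*}\|^2\le\theta\delta^2,\qquad\|z\|\le e^{\kappa^2/\theta}\|e_{n_*}\|. \tag{3.8}$$

Set $\tilde r=\beta u_\beta=\eta-Tz$. Then $C^*\tilde r=\beta z$, $\|\tilde r\|\le\kappa\delta$, and $\|Tz\|\le2\kappa\delta$. Condition (B) gives $|\langle\tilde r,Tz\rangle|\le2\kappa^3\theta^\nu\delta^2$, whence

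$$\|\tilde r\|^2\le\|\eta\|^2-2\langle\tilde r,Tz\rangle\le\tau\delta^2 .$$

Let $\tilde e_n=e_n+z$, so that $T\tilde e_n=r_n-\tilde r$. For $n_*\le n<n_\delta$ we have $\sigma\|r_n\|\le\|T\tilde e_n\|\le2\|r_n\|$. By (2.5) and (A),

$$\begin{aligned}\alpha_n\bigl(\|\tilde e_n\|_W^2-\|\tilde e_{n+1}\|_W^2\bigr)&=2\langle CW\tilde e_n,T\tilde e_n-Ch_n\rangle+2\beta\langle W\tilde e_n,z\rangle-\alpha_n\|h_n\|_W^2\\&\ge\Bigl(\frac{2\sigma^2}{\kappa}-4\kappa\varepsilon-\frac{\kappa\varepsilon^2}{2}\Bigr)\|r_n\|^2-2\beta\|\tilde e_n\|_W\|z\|_W .\end{aligned}$$

If $\|\tilde e_n\|_W\le\|\tilde e_{n_*}\|_W$, then (3.8) bounds the subtracted term by $4\kappa\theta\delta^2\le4\kappa\theta\|r_n\|^2$. The right-hand side is then at least $\sigma^2\|r_n\|^2/\kappa$.

By induction, $\|\tilde e_n\|_W^2$ decreases in each of these steps by at least $\sigma^2\delta^2/(\kappa\bar\alpha)$. So the algorithm terminates, and

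$$\|e_{n_\delta}\|\le\|z\|+\kappa\|\tilde e_{n_*}\|\le3\kappa e^{\kappa^2/\theta}\|e_{n_*}\|.\qquad\Box$$

**Theorem 6** *Assume (A), (A\*) and (B), and let $\rho\in(0,1/2)$ and $\mu_0\in(0,1)$. There are $q_*\in(2\rho,1)$ and $c>0$, depending only on $\kappa,\nu,\rho,\mu_0$, such that Algorithm I has the following properties for every $q\in[q_*,1)$.*

*(i) For $\delta=0$ the iterates reach $x^\dagger$ or converge to it.*

*(ii) For $\delta>0$ the algorithm terminates, and $x_{n_\delta}\to x^\dagger$ as $\delta\to0$.*

*(iii) If $\delta>0$ and (3.7) holds with $\mu\le\mu_0$, then*
$$\|x_{n_\delta}-x^\dagger\|\le c\,E^{1/(1+\mu)}\delta^{\mu/(1+\mu)}.$$

**Proof:** Fix $\varepsilon$ small enough for (3.1), for Proposition 4 with $\mu=\mu_0$, and for Proposition 5. Choose $q_*\in(2\rho,1)$ with $q_*\ge\sqrt{1-\varepsilon^2}$. Now combine Theorem 3 and Proposition 4, at $n=n_*$, with Proposition 5. □

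## 4 Image deblurring

We treat the discrete and the continuous problem together. For $N\in\mathbb N$ let $G=N^{-1}\mathbb Z^d$, where each point has mass $N^{-d}$, and let $\Xi=[-\pi N,\pi N)^d$. For $N=\infty$ let $G=\Xi=\mathbb R^d$. Put

$$\Omega=G\cap[0,1)^d,\qquad\Lambda=\Xi\cap2\pi\mathbb Z^d,\qquad\hat x(\xi)=\int_Gx(s)e^{-i\xi\cdot s}ds .$$

Elements of $\mathcal X=\mathcal Y=L^2(\Omega)$ are extended by zero, and we complexify when convenient.

Given a real point spread function (PSF) $k\in L^1(G)$, let $T$ and $C$ be convolution with $k$ under zero and periodic boundary conditions, respectively:

$$\langle Tu,x\rangle=(2\pi)^{-d}\int_\Xi\hat k\,\hat u\,\overline{\hat x}\,d\xi,\qquad\langle Cu,x\rangle=\sum_{\zeta\in\Lambda}\hat k(\zeta)\hat u(\zeta)\overline{\hat x(\zeta)}. \tag{4.1}$$

For finite $N$ these are the multilevel Toeplitz and circulant matrices of $k$, with the PSF wrapped around in $C$. Both operators are compact.

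Write $\omega=|\hat k|$ and $|t|_+=\max\{1,|t|\}$. Our assumption is that $\omega>0$ and, for all $\xi,\xi'\in\Xi$,

$$|\arg\hat k(\xi)|\le\vartheta<\pi/4, \tag{4.2a}$$

$$\omega(\xi)\le D\,\omega(\xi')\quad\text{whenever}\quad\tfrac12\le|\xi_l|_+/|\xi_l'|_+\le2\ \text{ for } l=1,\dots,d. \tag{4.2b}$$

Then $T$ and $C$ are injective with dense ranges.

Examples are the Matérn blurs $\hat k=(1+|S\xi|^2)^{-a/2}$ with $a>0$ and an invertible matrix $S$, which include exponential PSFs, and their tensor products. Nonsymmetric examples arise by adding a ghost image: $k+\frac12k(\cdot-s_0)$ has $\vartheta=\pi/6$ for such $k$. If a Matérn PSF with $a>d$ is sampled on $N^{-1}\mathbb Z^d$, Poisson summation shows that (4.2) holds with $D$ independent of $N$.

In this section $c$ denotes constants that depend only on $d,D,\vartheta$. For a weight $v$ we write $\|x\|_v^2=\int_\Xi v|\hat x|^2d\xi$.

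Let $J$ consist of all $\mathbf j\in\mathbb N_0^d$ with $2^{j_l}<\pi N$ for every $l$. The sets

$$R_{\mathbf j}=\{\xi\in\Xi:2^{j_l}\le|\xi_l|_+<2^{j_l+1}\text{ for all } l\},\qquad\mathbf j\in J,$$

partition $\Xi$. With $\omega_{\mathbf j}=\omega(2^{j_1},\dots,2^{j_d})$, and $|\cdot|$ denoting the $\ell^1$ norm of a multi-index, (4.2b) gives

$$D^{-1-|\mathbf i-\mathbf j|}\le\omega(\xi)/\omega_{\mathbf j}\le D^{1+|\mathbf i-\mathbf j|},\qquad\xi\in R_{\mathbf i}. \tag{4.3}$$

We split $\Omega$ into $2^d$ cubes $Q$ by halving each edge. The first step is to smooth an image without moving anything across the boundary.

**Proposition 7** *There are linear maps $\Phi_\lambda:L^2(\Omega)\to L^2(\Omega)$, $\lambda>0$, such that*

$$K(\lambda,x)^2:=\lambda^{-1}\|x-\Phi_\lambda x\|_\omega^2+\lambda\|\Phi_\lambda x\|_{1/\omega}^2$$

*satisfies*

$$K(\lambda,x)\le c\|x\|,\qquad\int_0^\infty K(\lambda,x)^2\,\frac{d\lambda}{\lambda}\le c\|x\|^2. \tag{4.4}$$

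*Moreover, if $\nu\in(0,1/4]$ is fixed in terms of $D$ such that $D^{2\nu}<\sqrt2$, then*

$$\|\Phi_\lambda x\|\le c\,\lambda^{-2\nu}\|C^*x\|^{2\nu}\|x\|^{1-2\nu}. \tag{4.5}$$

**Proof:** Fix an integer $m$ with $2^m>D$. In one dimension, let $b_j$ be the uniform probability density on $G\cap[0,\ell_j]$, where $\ell_j=2^{-j}/(2m^2)$. For $|t|\le\pi N$,

$$|\hat b_j(t)|\le\min\{1,\pi/(\ell_j|t|)\},\qquad|1-\hat b_j(t)|\le\ell_j|t| .$$

Define $\phi_j$ by $\hat\phi_j=1-(1-\hat b_j^{\,m})^m$, and put $\psi_0=\phi_0$ and $\psi_j=\phi_j-\phi_{j-1}$. These filters are supported in $[0,1/2]$, and

$$|\hat\psi_j(t)|\le c\,2^{-m|i-j|}\qquad\text{for } 2^i\le|t|_+<2^{i+1}.$$

Also $\sum_{2^j<\pi N}\hat\psi_j=1$. Indeed, $\hat\phi_j\to1$ when $N=\infty$, and $\hat\phi_j=1$ for the last admissible $j$ when $N$ is finite.

Let $\psi_{\mathbf j}^Q$ be the tensor product of $\psi_{j_1},\dots,\psi_{j_d}$, reflected in those coordinates in which $Q$ occupies the upper half. Set

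$$\Phi_\lambda x=\sum_Q\ \sum_{\mathbf j\in J:\ \omega_{\mathbf j}\ge\lambda}\psi_{\mathbf j}^Q*(1_Qx).$$

The sum is finite, by the Riemann–Lebesgue lemma if $N=\infty$, and it is supported in $\Omega$. Let $\Psi_\lambda^Q$ be the Fourier multiplier that acts on $1_Qx$. We estimate the indicator of $\omega_{\mathbf j}\ge\lambda$ by $\omega_{\mathbf j}/\lambda$, and that of $\omega_{\mathbf j}<\lambda$ by $\lambda/\omega_{\mathbf j}$. Then (4.3) and $2^m>D$ give

$$|\Psi_\lambda^Q|\le c\min\{1,\omega/\lambda\},\qquad|1-\Psi_\lambda^Q|\le c\min\{1,\lambda/\omega\}. \tag{4.6}$$

Thus

$$K(\lambda,x)^2\le c\sum_Q\int_\Xi\min\{\omega/\lambda,\lambda/\omega\}\,|\widehat{1_Qx}|^2\,d\xi,$$

and (4.4) follows from Plancherel's theorem.

For (4.5), let $x_{\mathbf j}$ be the part of the Fourier series of $x$ with frequencies in $\Lambda\cap R_{\mathbf j}$. We claim that

$$\|\widehat{1_Qx_{\mathbf j}}\|_{L^2(R_{\mathbf i})}\le c\,2^{-|\mathbf i-\mathbf j|/2}\|x_{\mathbf j}\|. \tag{4.7}$$

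The operator in question is a tensor product, so it suffices to consider $d=1$. If $|i-j|\le1$, use Plancherel's theorem. Otherwise its kernel satisfies

$$|\widehat{1_Q}(\xi-\zeta)|\le\frac{\pi}{\bigl||\xi|-|\zeta|\bigr|}\le c\,2^{-\max\{i,j\}},$$

so its squared Hilbert–Schmidt norm is at most $c\,2^{i+j}4^{-\max\{i,j\}}$. This proves (4.7).

Since $D^{2\nu}<\sqrt2$, (4.3), (4.7) and Young's convolution inequality imply

$$\|1_Qx\|_{\omega^{4\nu}}^2\le c\sum_{\mathbf j}\omega_{\mathbf j}^{4\nu}\|x_{\mathbf j}\|^2\le c\sum_\Lambda\omega^{4\nu}|\hat x|^2\le c\|C^*x\|^{4\nu}\|x\|^{2-4\nu},$$

where the last step is Hölder's inequality. Finally, $|\Psi_\lambda^Q|\le c(\omega/\lambda)^{2\nu}$ by (4.6). □

For $L\in\mathcal L:=\{T,T^*,C,C^*\}$ put $[u]_L^2=\operatorname{Re}\langle Lu,u\rangle$. The following estimates hold regardless of the boundary conditions.

**Proposition 8** *For $L\in\mathcal L$ and $u,x\in L^2(\Omega)$ with $u\ne0$, we have $|\arg\langle Lu,u\rangle|\le\vartheta$ and*

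$$|\langle Lu,x\rangle|\le c\,[u]_L\|x\|_\omega,\qquad|\langle u,x\rangle|\le c\,[u]_L\|x\|_{1/\omega}. \tag{4.8}$$

**Proof:** The bound for the argument, and (4.8) for $T$ and $T^*$, follow from (4.1), (4.2a) and the Cauchy–Schwarz inequality. For $C$ and $C^*$ we need in addition the Plancherel–Pólya type inequality

$$\sum_\Lambda v|\hat x|^2\le c\|x\|_v^2,\qquad v=\omega^{\pm1}.$$

To prove it, extend $v$ periodically to $\mathbb R^d$ if $N$ is finite. By (4.2b), $v(\zeta)\le c(1+|\zeta-\xi|)^mv(\xi)$. If $\chi\in C_c^\infty(\mathbb R^d)$ equals one on $[0,1]^d$, then $\hat x=(2\pi)^{-d}\hat\chi*\hat x$ on $\mathbb R^d$. Therefore

$$v(\zeta)|\hat x(\zeta)|^2\le c\int_{\mathbb R^d}|\hat\chi(\zeta-\xi)|(1+|\zeta-\xi|)^m\,v(\xi)|\hat x(\xi)|^2\,d\xi .$$

Now sum over $\zeta\in\Lambda$, using the rapid decay of $\hat\chi$ and, for finite $N$, the periodicity of $v|\hat x|^2$. □

**Proposition 9** *For all $L,M\in\mathcal L$ and $t>0$,*

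$$\|Le^{-tML}\|\le c\,t^{-1/2},\qquad\int_0^\infty\|Le^{-tML}x\|^2dt\le c\|x\|^2. \tag{4.9}$$

**Proof:** Fix $\varphi\in(\pi/2,\pi-2\vartheta)$. Let $\beta\ne0$ with $|\arg\beta|\le\varphi$, and put $\lambda=|\beta|^{1/2}$. If $(\beta+ML)z=x$ and $u=Lz$, then

$$\beta\langle z,Lz\rangle+\langle Mu,u\rangle=\langle x,u\rangle .$$

The arguments of the two terms on the left differ by at most $\varphi+2\vartheta<\pi$. Hence

$$H^2:=\lambda^2[z]_L^2+[u]_M^2\le c|\langle x,u\rangle| .$$

In particular $\beta+ML$ is injective, and so it is invertible by compactness. For any $x'\in L^2(\Omega)$, (4.8) gives

$$|\langle x',u\rangle|\le|\langle Lz,x'-\Phi_\lambda x'\rangle|+|\langle u,\Phi_\lambda x'\rangle|\le c\,\lambda^{-1/2}H\,K(\lambda,x').$$

The choice $x'=x$ yields $H\le c\lambda^{-1/2}K(\lambda,x)$. The choice $x'=u$, together with (4.4), yields $\|u\|\le c\lambda^{-1/2}H$. Thus

$$\|L(\beta+ML)^{-1}x\|\le c\,|\beta|^{-1/2}K(|\beta|^{1/2},x). \tag{4.10}$$

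In Cauchy's formula

$$Le^{-tML}=\frac1{2\pi i}\int e^{t\beta}L(\beta+ML)^{-1}d\beta$$

we may now deform the contour to the rays $\arg\beta=\pm\varphi$. By (4.10) and (4.4), a small arc around the origin contributes nothing in the limit. We obtain

$$\|Le^{-tML}x\|\le c\int_0^\infty e^{-st|\cos\varphi|}s^{-1/2}K(\sqrt s,x)\,ds .$$

Both assertions follow from (4.4), the second by the $L^2$ boundedness of the Laplace transform. □

**Theorem 10** *Let $N\in\mathbb N\cup\{\infty\}$, and let $k$ satisfy (4.2). Then $T$ and $C$ satisfy (A), (A\*) and (B), with $\kappa$ and $\nu$ depending only on $d,D,\vartheta$. Consequently, for all $\rho\in(0,1/2)$ and $\mu_0\in(0,1)$, the conclusions of Theorem 6 hold with $q_*$ and $c$ depending only on $d,D,\vartheta,\rho,\mu_0$.*

**Proof:** Put $A=C^*T$ and

$$U(t)=Te^{-tA},\qquad V(t)=C^*e^{-tTC^*}=e^{-tA}C^* .$$

Proposition 9 applies to $U$, $V$ and their adjoints. The identity

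$$I-e^{-2sA}=2\int_0^sV(t)U(t)\,dt$$

and the Cauchy–Schwarz inequality show that $e^{-sA}$ is uniformly bounded. It tends to zero on the dense range of $C^*$, because $\|V(s)\|\to0$. Hence it tends to zero strongly, and

$$\|z\|^2=2\int_0^\infty\langle U(t)z,V(t)^*z\rangle\,dt .$$

Applying (4.9) to $V^*$, and then interchanging the roles of $T$ and $C^*$, we get

$$\|z\|^2\le c\int_0^\infty\|U(t)z\|^2dt,\qquad\|u\|^2\le c\int_0^\infty\|V(t)u\|^2dt. \tag{4.11}$$

Define $W$ by

$$\langle Wz,z'\rangle=\int_0^\infty t\,\langle Ae^{-tA}z,Ae^{-tA}z'\rangle\,dt .$$

Since $V(s)U(t)=Ae^{-(s+t)A}$, we have

$$\langle Wz,z\rangle=\int_0^\infty\!\!\int_0^\infty\|V(s)U(t)z\|^2\,ds\,dt .$$

So (4.9) and (4.11) show that $c^{-1}I\le W\le cI$. Furthermore,

$$\langle CWz,u\rangle=\int_0^\infty t\,\langle V(t)Tz,AV(t)u\rangle\,dt. \tag{4.12}$$

From $AV(t)=V(t/3)U(t/3)V(t/3)$ we get $t\|AV(t)u\|\le c\|V(t/3)u\|$. By (4.9), the integral in (4.12) is therefore bounded by $c\|Tz\|\|u\|$.

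For $u=Tz$ we use $V'=-AV$ and integrate by parts. The boundary term vanishes along a sequence $t\to\infty$, because $\|V(t)u\|^2$ is integrable. This gives

$$\langle CWz,Tz\rangle=\frac12\int_0^\infty\|V(t)Tz\|^2dt\ge c^{-1}\|Tz\|^2 ,$$

and (A) is proved. The same argument for the pair $(C^*,T^*)$ in place of $(T,C)$ proves (A\*).

To verify (B), let $u,z\ne0$ and split $u=\Phi_\lambda u+(u-\Phi_\lambda u)$. From (4.4), (4.5), (4.8) and $[z]_T^2\le\|z\|\|Tz\|$ we obtain

$$\frac{|\langle u,Tz\rangle|}{\|u\|\|Tz\|}\le c\Bigl(\frac{\|C^*u\|}{\lambda\|u\|}\Bigr)^{2\nu}+c\Bigl(\frac{\lambda\|z\|}{\|Tz\|}\Bigr)^{1/2}.$$

Let $X=\|C^*u\|\|z\|/(\|u\|\|Tz\|)$ and $\lambda=X^{1/2}\|Tz\|/\|z\|$. The right-hand side equals $c(X^\nu+X^{1/4})$, which proves (B) when $X\le1$. For $X>1$, (B) follows from the Cauchy–Schwarz inequality. □

For $N=\infty$ and $\omega\asymp(1+|\xi|)^{-a}$, condition (3.7) describes a ball in the periodic Sobolev space of order $a\mu$, and no method has a better rate on this ball. Indeed, take a nonzero $\chi\in C_c^\infty((0,1)^d)$ and $x=R^{-a\mu}\chi(s)\cos(Rs_1)$. As $R\to\infty$ these functions stay bounded in that space, while $\|x\|\asymp R^{-a\mu}$ and $\|Tx\|=O(R^{-a(1+\mu)})$.

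## 5 Divergence for monotone parameter sequences

We now assume that $k$ satisfies (4.2), that it is even, and that

$$\hat k(\xi)\le c_0\,\hat k(0)/|\xi|\qquad\text{for } \xi\in\Xi\setminus\{0\}. \tag{5.1}$$

Then $T$ and $C$ are self-adjoint and positive definite. For $N=\infty$, (5.1) holds whenever such a $k$ has bounded variation, and it holds for all Matérn blurs with $a\ge1$.

**Proposition 11** *If $T\le tC$, then $t\ge c_2\log N$, where $c_2>0$ depends only on $d,D,c_0$. For $N=\infty$ there is no such $t$. In particular, for each $\rho<1$, inequality (1.2) fails for $N=\infty$ and for all sufficiently large $N$.*

**Proof:** Normalize $\hat k(0)=1$. Take $f\in C_c^\infty(\mathbb R^d)$ with $f(s)=s_1$ on $[0,1]^d$, and restrict it to $G$. Its transform decays rapidly on $\Xi$, uniformly in $N$, and $1/\omega$ grows at most polynomially. Hence $\|f\|_{1/\omega}\le c$. If $T\le tC$, then for all $x\in L^2(\Omega)$,

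$$|\langle1_\Omega f,x\rangle|^2\le c\langle Tx,x\rangle\le c\,t\sum_\Lambda\omega|\hat x|^2 .$$

By duality, $\sum_\Lambda|\widehat{1_\Omega f}|^2/\omega\le ct$. At $\zeta=(-2\pi l,0,\dots,0)$ with $1\le l\le N/2$ we have $|\widehat{1_\Omega f}(\zeta)|\ge1/(2\pi l)$. By (5.1) the sum therefore dominates a multiple of $\sum_{l\le N/2}1/l$, which proves the first two assertions.

Finally, (1.2) implies $T^2\le(1-\rho)^{-2}C^2$. Since the square root is operator monotone, it also implies $T\le(1-\rho)^{-1}C$. □

**Theorem 12** *Let $N=\infty$ and $\delta=0$. There is a countable set $\mathcal A\subset(0,\infty)$ with the following property. For every nonincreasing null sequence $(\alpha_n)_n$ in $(0,\infty)\setminus\mathcal A$ there is a proper closed subspace $\mathcal Z\subset\mathcal X$ such that the iterates (2.2) satisfy*

$$\|x_n-x^\dagger\|\to\infty\qquad\text{whenever}\quad x^\dagger-x_0\notin\mathcal Z .$$

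*If the sequence is geometric, $\mathcal Z$ can be chosen so that also $\|r_n\|\to\infty$.*

**Proof:** Let $P_\alpha=C(C^2+\alpha I)^{-1}$ and $M_\alpha=T^{1/2}P_\alpha T^{1/2}$. These operators are compact and positive definite. For $\alpha'<\alpha$,

$$M_{\alpha'}\ge\frac{\|C\|^2+\alpha}{\|C\|^2+\alpha'}\,M_\alpha .$$

Thus each ordered eigenvalue of $M_\alpha$ is strictly decreasing in $\alpha$. The set $\mathcal A$ of those $\alpha$ for which one is an eigenvalue is therefore countable, and $I-P_\alpha T$ is invertible for $\alpha\notin\mathcal A$.

Moreover, $\|M_\alpha\|\to\infty$ as $\alpha\to0$. Otherwise we would have $P_\alpha TP_\alpha\le tP_\alpha$ for some $t$ and all $\alpha$. Multiplying by $C$ on both sides and letting $\alpha\to0$ would give $T\le tC$, contrary to Proposition 11.

Write $M_n=M_{\alpha_n}$ and $f_n=T^{1/2}e_n$, so that $f_{n+1}=(I-M_n)f_n$ and $M_{n+1}\ge M_n$. For $t\ge2$, call the index $n$ *$t$-unstable* if $f_n\ne0$ and $\langle M_nf_n,f_n\rangle\ge t\|f_n\|^2$. We need two facts.

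(a) *If $n$ is $t$-unstable, then $\|f_{n+1}\|\ge(t-1)\|f_n\|$ and $n+1$ is $t$-unstable.*

The norm bound follows by pairing $f_{n+1}$ with $f_n$. For $s\ge0$,

$$(s-t)(1-s)^2-(t-1)^2(s-t)=(s-t)^2(s+t-2)\ge0 .$$

By the spectral theorem,

$$\langle(M_n-t)f_{n+1},f_{n+1}\rangle\ge(t-1)^2\langle(M_n-t)f_n,f_n\rangle\ge0,$$

and $M_n$ may be replaced by $M_{n+1}$ on the left.

(b) *If $\|f_{n+1}\|>3t\|f_n\|$, then $n+1$ is $t$-unstable.*

The component of $f_{n+1}$ in the spectral subspace of $M_n$ for $[0,2t]$ has norm at most $2t\|f_n\|\le\frac23\|f_{n+1}\|$. Hence $\langle M_nf_{n+1},f_{n+1}\rangle\ge\frac59\cdot2t\|f_{n+1}\|^2$.

Now fix $t>2$, and let $\mathcal Z$ be the closure of the linear space of all $e_0$ with $\|f_n\|=O((3t)^n)$. If $e_0\notin\mathcal Z$, then some index is $t$-unstable by (b). By (a), $\|f_n\|$ then grows at least like $(t-1)^n$, and so does $\|e_n\|$.

To see that $\mathcal Z\ne\mathcal X$, choose $n$ with $\|M_n\|>4t$. The map $e_0\mapsto e_n$ is an isomorphism, and $T^{1/2}$ has dense range. So $n$ is $4t$-unstable for all $e_0$ in a nonempty open set. By (a) and $4t-1>3t$, this open set does not meet $\mathcal Z$.

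Finally, at a $t$-unstable index,

$$t\|f_n\|^2\le\langle P_{\alpha_n}r_n,r_n\rangle\le\frac{\|r_n\|^2}{2\sqrt{\alpha_n}} .$$

For $\alpha_n=\alpha_0q^n$ the residuals therefore tend to infinity if $t$ is chosen with $(t-1)^2\sqrt q>1$. □

In the geometric case of Theorem 12 we have $\inf_n\|r_n\|>0$. For the admissible data $y^\delta=y$ and small $\delta$, the discrepancy principle is thus never met.

Fact (a) also says something about Algorithm I with exact data: after a $2$-unstable index, the iteration can converge only if some later parameter exceeds its predecessor. This suggests that the oscillations reported in [6] are the means of recovery, although the PSF used in that experiment is outside our theory.

Some restriction on $q$ in Theorem 10 is necessary. For $N=\infty$, choose $\alpha$ such that $P_\alpha T$ has an eigenvalue $s>2$, and let $e_0$ be a corresponding eigenvector. With

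$$q=\alpha\|(C^2+\alpha I)^{-1}Te_0\|/\|Te_0\|,\qquad\rho<q/2,\qquad\delta=0,$$

Algorithm I selects $\alpha_n=\alpha$ in every step, and $e_n=(1-s)^ne_0$.

Nor can $q_*$ be independent of $D$. Take $d=1$, $N=2$, and the PSF with weights $(b,1-2b,b)$, where $0<b<1/4$. For exact data each step multiplies the error vector $(1,-1)$ by

$$1-(1-q)\,\frac{1-3b}{1-4b}.$$

For any fixed $q<1$ this is less than $-1$ when $b$ is near $1/4$.

## 6 Summary

For zero boundary conditions and blurs satisfying (4.2), the adaptive iteration of [6] is a regularization method when $q$ is close enough to one. Every discrepancy constant $\tau>1$ is admitted. The error is $O(\delta^{\mu/(1+\mu)})$ for source exponents up to a prescribed $\mu_0<1$, and the bound is uniform in the number of pixels. For the even blurs of Section 5 this happens although the original closeness assumption fails on fine grids, and although, in the continuous problem, monotone null sequences of parameters generically diverge.

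We have not evaluated $q_*$ numerically, and we do not claim that the value $q=0.7$ used in [6] is covered. Nor do we prove that the number of iterations is small. Gaussian blur in the continuous limit, symbols with zeros such as motion blur, and antireflective boundary conditions lie outside our deblurring results.

## References

[1] P. Auscher, A. McIntosh, and A. Nahmod, *Holomorphic functional calculi of operators, quadratic estimates and interpolation*, Indiana Univ. Math. J., 46 (1997), pp. 375–403.

[2] D. Bianchi and A. Buccini, *Generalized structure preserving preconditioners for frame-based image deblurring*, arXiv:2002.01429, 2020.

[3] A. Buccini, *Regularizing preconditioners by non-stationary iterated Tikhonov with general penalty term*, Appl. Numer. Math., 116 (2017), pp. 64–81.

[4] Y. Cai, M. Donatelli, D. Bianchi, and T.-Z. Huang, *Regularization preconditioners for frame-based image deblurring with reduced boundary artifacts*, SIAM J. Sci. Comput., 38 (2016), pp. B164–B189.

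[5] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math., 5 (1996), pp. 173–187.

[6] M. Donatelli and M. Hanke, *Fast nonstationary preconditioned iterative methods for ill-posed problems, with application to image deblurring*, Inverse Problems, 29 (2013), 095008.

[7] Y. Dong, P.C. Hansen, M.E. Hochstenbach, and N.A.B. Riis, *Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector*, SIAM J. Sci. Comput., 41 (2019), pp. A1822–A1839.

[8] M. Hanke, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems, 13 (1997), pp. 79–95.

[9] M. Hanke, *The regularizing Levenberg–Marquardt scheme is of optimal order*, J. Integral Equations Appl., 22 (2010), pp. 259–283.

[10] M. Hanke and C.W. Groetsch, *Nonstationary iterated Tikhonov regularization*, J. Optim. Theory Appl., 98 (1998), pp. 37–53.

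[11] G.H. Hardy, J.E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.

[12] C. Le Merdy, *The similarity problem for bounded analytic semigroups on Hilbert space*, Semigroup Forum, 56 (1998), pp. 205–224.

[13] A. McIntosh, *Operators which have an $H_\infty$ functional calculus*, Proc. Centre Math. Anal. Austral. Nat. Univ., 14 (1986), pp. 210–231.

[14] V.S. Rychkov, *On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains*, J. London Math. Soc. (2), 60 (1999), pp. 237–257.
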